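# A short proof of the complexity bounds for history-based transaction monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trader who has to decide whether to trust a stranger can check the stranger's past transactions against a policy. Bauer, Goré and Tiu proposed a first-order past-time temporal logic for such policies, and showed that this check is PSPACE-complete when the interpreted functions and relations are in PSPACE. We give a simpler proof. It computes the set of sessions at which a formula holds, so the recursion never moves through time and needs no evaluation calculus. The same argument covers the counting quantifier. It also gives polynomial time for bounded quantifier depth when atomic formulae can be checked in polynomial time. We take the PSPACE hypothesis to mean that atomic formulae can be checked in polynomial space. This condition is necessary as well as sufficient, whereas bounding each interpreted symbol separately is not sufficient.

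## 1 Introduction

An online marketplace records who paid whom, what was delivered, and how each deal was rated. In history-based access control, a user states which records she finds acceptable as a logical policy, and a monitor checks the policy against the record of a prospective partner (cf. Krukow et al. [9]). Bauer, Goré and Tiu [2] designed the logic $PTLTL^{FO}$ for this purpose. Their main theorem says that its model checking problem is PSPACE-complete, provided that the interpreted functions and relations are in PSPACE.

Their proof of the upper bound introduces nine evaluation rules and shows that these agree with the semantics. It proves termination from the session index and the formula together, and then bounds the depth, branching and node size of derivation trees. A second algorithm, based on truth tables, handles fixed policies.

Here we replace all of this by one recursion, which rests on two observations.

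*Sets of sessions instead of single sessions:* If we know where $\psi$ and $\chi$ hold, then finding where "$\psi$ since $\chi$" holds is a calculation on two bit strings. It involves no further recursive call. Temporal operators therefore need no more attention than conjunction does.

*Quantifiers as deletion:* To find where a universal formula holds, start with all sessions and delete those that contain a counterexample. Candidates are read from the history one at a time, and each is forgotten before the next is tried.

The underlying techniques are known. The first is the labelling method of Clarke, Emerson and Sistla [4], which Franceschet and de Rijke [8] combined with recursion on binders for hybrid logic. Applying them to $PTLTL^{FO}$ has the following benefits.

- The semantics itself serves as the algorithm. One short cost estimate gives the upper bounds of Theorems 4, 5, 7 and 8 of [2], whose numbers we keep.
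- Polynomial time extends from fixed policies to policies of bounded quantifier depth, provided that atoms can be checked in polynomial time.
- The cost of interpreted symbols is isolated: model checking is in PSPACE exactly when its restriction to atomic formulae is.

The only external result used for these four theorems is the PSPACE-hardness of quantified Boolean formulae, which [2] also uses.

Section 2 recalls the language and Section 3 works through an example. Section 4 treats model checking, and Section 5 adds counting. Section 6 examines the hypothesis on interpreted symbols. Section 7 compares the proof with earlier ones. The Appendix contains the proofs for Sections 4 and 5.

## 2 The policy language: definitions and notation

Fix a many-sorted signature that includes the integers, written in binary, and two uninterpreted unary predicates on them. Each value is named by a unique constant. Function symbols and relation symbols $R$ have fixed computable interpretations, and $t{\downarrow}$ is the value of a closed term $t$. With $p$ ranging over uninterpreted predicates, the formulae of $PTLTL^{FO}$ are

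$$\psi ::= p(\vec t\,) \mid R(\vec t\,) \mid \neg\psi \mid \psi\land\psi \mid \mathbf X^{-1}\psi \mid \psi\,\mathbf S\,\psi \mid \forall\vec x:p.\ \psi .$$

Formulae of the first two forms are *atoms*. We abbreviate $\neg\forall\vec x:p.\,\neg\psi$ to $\exists\vec x:p.\,\psi$, and $\top\,\mathbf S\,\psi$ to $\mathbf F^{-1}\psi$, where $\top$ is a fixed tautology. The *quantifier depth* of a formula is its largest number of nested quantifiers.

**Definition 1.** An *event* has the form $p(\vec c\,)$ with $\vec c$ a tuple of constants. A *history* $h=h_1;\ldots;h_m$, where $m\ge1$, is a sequence of finite sets of events, called its *sessions*. We put $I=\{1,\ldots,m\}$.

**Definition 2.** Given $h$, Figure 1 assigns a set $[\![\psi]\!]\subseteq I$ to each closed formula $\psi$. We write $h\models\psi$ when $m\in[\![\psi]\!]$.

$$
\begin{aligned}
{[\![p(\vec t\,)]\!]}&=\{i\in I \mid p(\vec t{\downarrow})\in h_i\}\\
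{[\![R(\vec t\,)]\!]}&=\{i\in I \mid R(\vec t{\downarrow})\text{ is true}\}\\
{[\![\neg\psi]\!]}&=I\setminus[\![\psi]\!]\\
{[\![\psi\land\chi]\!]}&=[\![\psi]\!]\cap[\![\chi]\!]\\
{[\![\mathbf X^{-1}\psi]\!]}&=\{i\in I \mid i-1\in[\![\psi]\!]\}\\
{[\![\psi\,\mathbf S\,\chi]\!]}&=\{i\in I \mid \{j+1,\ldots,i\}\subseteq[\![\psi]\!]\text{ for some } j\in[\![\chi]\!],\ j\le i\}\\
{[\![\forall\vec x:p.\ \psi]\!]}&=\{i\in I \mid i\in[\![\psi[\vec x:=\vec c\,]]\!]\text{ for every } p(\vec c\,)\in h_i\}
\end{aligned}
$$

*Figure 1. The semantics of [2], with $(h,i)\models\psi$ written as $i\in[\![\psi]\!]$.*

The *model checking problem* asks, given $h$ and a closed formula $\varphi$, whether $h\models\varphi$. Throughout, $N$ is the length of this input in bits.

*Atom checking* is the special case in which $\varphi$ is an atom. Without interpreted symbols it is a lookup in the last session. We state the hypothesis of [2] on interpreted symbols as "atom checking is in PSPACE". Section 6 explains why this loses no generality.

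## 3 An example policy

The policy $\varphi=\forall x:post.\ \mathbf F^{-1}pay(x)$ says that every item being posted has been paid for. Consider the history

$$\{pay(a)\};\ \{pay(b),post(a)\};\ \{post(b),post(c)\};\ \{pay(c)\}.$$

We start with $\{1,2,3,4\}$ and go through the $post$ events.

| Event | Its session | Where the instantiated body holds | Action |
|---|---|---|---|
| $post(a)$ | 2 | $\{1,2,3,4\}$ | none |
| $post(b)$ | 3 | $\{2,3,4\}$ | none |
| $post(c)$ | 3 | $\{4\}$ | delete 3 |

Hence $[\![\varphi]\!]=\{1,2,4\}$. Only one row of the table has to be held in memory at a time.

## 4 Model checking $PTLTL^{FO}$

We store subsets of $I$ as strings of $m$ bits, and execute Figure 1 recursively. There are three cases.

1. **Atom.** Check the atom against each session $h_i$, viewed as a history of length one.
2. **Connective** ($\neg$, $\land$, $\mathbf X^{-1}$ or $\mathbf S$). Compute the sets of the one or two operands, and combine them as Figure 1 prescribes.
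3. **Quantifier** $\forall\vec x:p.\ \psi$. Start with $I$. For each $i\in I$ and each $p(\vec c\,)\in h_i$, compute $[\![\psi[\vec x:=\vec c\,]]\!]$, and delete $i$ if it is not in that set.

Each case returns the set that Figure 1 defines, so only the cost remains to be estimated.

**Lemma 3.** *Let $\varphi$ have quantifier depth $k$. Apart from atom checks, the procedure computes $[\![\varphi]\!]$ in space $O(N^3)$ and time $N^{k+O(1)}$. Each atom that it checks is an instance of an atom of $\varphi$ and has length $O(N^2)$.*

**Theorem 4.** *If atom checking is in PSPACE, then model checking for $PTLTL^{FO}$ is PSPACE-complete. It is PSPACE-hard already for one fixed history and formulae without interpreted functions or relations.*

For hardness we use the reduction of [2], with its guard predicates merged into one. In the session

$$\{p(0),\,p(1),\,q(1)\},$$

the quantifier $\exists x:p$ chooses a bit and the atom $q(x)$ reads it. A quantified Boolean formula (QBF) thus becomes a policy by a change of notation.

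The time bound in Lemma 3 handles fixed policies without a second algorithm.

**Theorem 5.** *Model checking takes polynomial time in each of the following cases:*

*(a) atom checking takes polynomial time, and the quantifier depth is bounded by a constant;*

*(b) the formula is fixed, and its interpreted functions and relations are computable in polynomial time.*

The session above contains $p$ twice. Hardness does not depend on such repetitions.

**Definition 6.** A history is *trace-like* if no session contains two events with the same predicate symbol.

**Theorem 7.** *If atom checking is in PSPACE, then model checking over trace-like histories is PSPACE-complete. Hardness needs only two unary predicates, and no interpreted functions or relations.*

Only the history and the translation of quantifiers change. Let the sessions contain $p(1)$ and $p(0)$ alternately. If $p(y)$ is the current $p$-event, then $p(y)\,\mathbf S\,\chi$ says that $\chi$ holds now or one session ago. This offers both bits at the cost of at most one session.

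## 5 Extending the proof to the counting quantifier

The formula $\mathbf Nx:\chi.\ \psi$, where $x$ is not free in $\chi$, binds $x$ to the number of sessions so far at which $\chi$ held [2]. In our notation,

$$[\![\mathbf Nx:\chi.\ \psi]\!]=\{i\in I\mid i\in[\![\psi[x:=n_i]]\!]\},\qquad n_i=\bigl|[\![\chi]\!]\cap\{1,\ldots,i\}\bigr|.$$

Once $[\![\chi]\!]$ is known, this is case 3 again, with the single candidate $n_i$ at session $i$. We let $\mathbf N$ count towards quantifier depth.

**Theorem 8.** *If atom checking is in PSPACE, then model checking for $PTLTL^{FO}$ with the counting quantifier is PSPACE-complete. Theorem 5 also holds for this extension.*

## 6 Interpreted functions and relations

The hypothesis in [2] is that the interpreted functions and relations "are in PSPACE". The phrase is not defined there, and the space bound given there has no term for evaluating atoms.

Atoms are formulae, so model checking can be in PSPACE only if atom checking is. Any reading of the phrase that makes the theorem true therefore implies our hypothesis. In this sense Theorem 4 has the full strength of the original.

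The hypothesis is easy to verify in the usual cases. Suppose that there are finitely many interpreted symbols, each computable in polynomial space, and that the value of a closed term has length polynomial in that of the term. Then an atom can be checked in polynomial space by evaluating its subterms from the inside out. This covers $+$, $-$, $\times$, concatenation and comparisons, since each of these operations has a result no longer than its arguments together, plus a constant.

The condition on the length of values cannot simply be dropped.

**Proposition 9.** *There is a signature whose only interpreted function is computable in linear time, and whose only interpreted relation is decidable in linear space, for which atom checking is not in PSPACE.*

*Proof.* By the space hierarchy theorem [10], some language $L\subseteq\{0,1\}^*$ is decidable in space $O(2^n)$ but not in polynomial space. On binary strings, let $d(u)=uu$, and let $R(w,u)$ hold iff $|u|\ge2^{|w|}$ and $w\in L$. Testing the length condition first, we can decide $R$ in linear space.

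The atom $R(w,d(\cdots d(0)\cdots))$, with $|w|$ applications of $d$, has length linear in $|w|$. It is true iff $w\in L$. So $L$ reduces in polynomial time to atom checking. ∎

## 7 Conclusions and related work

Evaluating a policy at all sessions at once leaves a recursion on the formula alone, with three cases. Its depth gives the space bound, and its number of calls gives the time bound. The rules, the adequacy lemma, the derivation trees and the tables of substitutions in [2] are no longer needed.

Similar PSPACE bounds are known for neighbouring logics, including a future-time counterpart of $PTLTL^{FO}$ [3, Theorem 3]. Feng et al. [7] pass to negation normal form and use an alternating machine. Demri et al. [5] translate into first-order logic and invoke a bound for that logic. Basin et al. [1] sketch a depth-first unfolding of the semantics, and Droste and Zhang [6, Theorem 21] likewise iterate over positions.

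Depth-first unfolding is the most economical of these arguments, and our saving over it is smaller than our saving over [2]. It still carries a position through the recursion and makes recursive calls inside the loops of temporal operators. For example, take $r$ nested operators $\mathbf F^{-1}$ applied to an atom that is always false. Unfolding from session $m$ reaches the atom $\binom{m+r-1}{r}$ times, whereas our procedure computes $O(r)$ sets. This is why the same procedure also proves Theorem 5(a).

The closest algorithm to ours is the hybrid-logic model checker of Franceschet and de Rijke [8], and we claim no novelty for its design. Xie and Hallé [13] evaluate propositional temporal formulae on finite traces with bit vectors.

The reduction in Theorem 4 is, as in [2], the classical one for first-order model checking (cf. [12]). Encoding QBF on an alternating sequence of bits appears in Demri et al. [5, Proposition 7]. They point out that on a finite run an unrestricted temporal operator may jump to the end and leave no choice for later quantifiers. In Theorem 7, the left operand $p(y)$ prevents such jumps. The corresponding reduction in [2] uses a new predicate for each quantifier.

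## A Detailed proofs

We write QBFs using variables, the constants $0$ and $1$, and $\neg$, $\land$, $\exists$. Deciding whether a closed QBF is true is PSPACE-complete under polynomial-time many-one reductions [11].

**Lemma 3.** *Apart from atom checks, the procedure uses space $O(N^3)$ and time $N^{k+O(1)}$, where $k$ is the quantifier depth. It checks only instances of atoms of $\varphi$, of length $O(N^2)$.*

*Proof.* Every call is on a subformula of $\varphi$ whose free variables have been replaced by constants from $h$. This formula has length $O(N^2)$. Besides it, a call stores at most three subsets of $I$ and a fixed number of counters. Each recursive call removes a connective or a quantifier, so at most $N$ calls are active at once. The space used is therefore $O(N^3)$.

A connective calls each operand once, and a quantifier calls its body at most $N$ times. Each of the at most $N$ subformula occurrences thus gives rise to at most $N^k$ calls. A call does polynomial work of its own, in substituting constants or combining bit strings. The time used is therefore $N^{k+O(1)}$. ∎

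**Theorem 4.** *If atom checking is in PSPACE, then model checking is PSPACE-complete. Hardness holds for a fixed history, without interpreted functions or relations.*

*Proof.* By Lemma 3, all atom checks have inputs of polynomial length. They can share one work area of polynomial size, so the whole procedure runs in polynomial space.

For hardness, let $h$ consist of the single session $\{p(0),p(1),q(1)\}$. Given a closed QBF $F$, form $F^*$ by replacing each atom $t$ by $q(t)$ and each $\exists x$ by $\exists x:p$. This takes polynomial time. In $h$, the quantifier $\exists x:p$ ranges over exactly $\{0,1\}$, and $q(b)$ holds iff $b=1$. The clauses that evaluate $F^*$ are therefore the clauses that evaluate $F$, and $h\models F^*$ iff $F$ is true. ∎

**Theorem 5.** *Model checking takes polynomial time (a) for bounded quantifier depth, if atom checking does, and (b) for a fixed formula with polynomial-time interpreted symbols.*

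*Proof.* Part (a) is the time bound of Lemma 3 with $k$ constant. In (b), the formula has finitely many atoms. Each is evaluated by a fixed composition of polynomial-time functions, followed by a polynomial-time relation or a lookup. Their instances can therefore be checked in polynomial time, and Lemma 3 applies again. ∎

**Theorem 7.** *If atom checking is in PSPACE, then model checking over trace-like histories is PSPACE-complete. Two unary predicates suffice for hardness.*

*Proof.* Membership follows from Theorem 4. For hardness, let $F$ be a closed QBF of quantifier depth $n$. Take the trace-like history with

$$h_j=\{p(j\bmod2),\ q(1)\}\qquad(1\le j\le n+1).$$

Let $y$ be a variable that does not occur in $F$. Define a translation $G\mapsto G^\circ$ that commutes with $\neg$ and $\land$, sends each atom $t$ to $q(t)$, and satisfies

$$(\exists x.\,H)^\circ=\exists y:p.\ \bigl(p(y)\ \mathbf S\ \exists x:p.\ H^\circ\bigr).$$

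It takes polynomial time and commutes with substituting a bit for a variable of $F$.

We claim that if $G$ is closed and has quantifier depth $k$, and $k<i\le n+1$, then

$$i\in[\![G^\circ]\!]\iff G\text{ is true}.$$

Taking $G=F$ and $i=n+1$ then proves the theorem.

We argue by induction on the number of connectives and quantifiers in $G$. The claim holds for atoms, since every session contains $q(1)$ and none contains $q(0)$. The cases $\neg$ and $\land$ follow directly from the induction hypothesis.

Let $G=\exists x.\,H$, so that $i\ge2$. At session $i$, the only value for $y$ is $b=i\bmod2$. The atom $p(b)$ holds at $i$ and fails at $i-1$, so the possible witnesses $j$ for $\mathbf S$ are exactly $i$ and $i-1$. At session $j$, the only value for $x$ is $j\bmod2$. Hence

$$i\in[\![G^\circ]\!]\iff j\in[\![(H[x:=j\bmod2])^\circ]\!]\ \text{ for some }j\in\{i-1,i\}.$$

Both values of $j$ exceed $k-1$, the quantifier depth of $H$, and they have opposite parities. By the induction hypothesis, the right side says that $H[x:=0]$ or $H[x:=1]$ is true, that is, that $G$ is true. ∎

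**Theorem 8.** *With the counting quantifier, model checking remains PSPACE-complete if atom checking is in PSPACE, and Theorem 5 remains true.*

*Proof.* On $\mathbf Nx:\chi.\ \psi$, compute and keep $[\![\chi]\!]$. Then start with $I$ and, for each $i$, delete $i$ unless it lies in $[\![\psi[x:=n_i]]\!]$.

This call stores three sets, calls $\chi$ once, and calls $\psi$ at most $N$ times. It substitutes numerals $n_i\le N$, so formulae still have length $O(N^2)$. Both estimates in the proof of Lemma 3 are therefore unchanged, and the upper bounds follow as before. Hardness is inherited from Theorem 4. ∎
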